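# Solving bounded semidefinite programs in poly(n) log(1/ε) steps via low-rank bilinear factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

A semidefinite program (SDP) in an $n\times n$ matrix $Z$ can be replaced by a biconvex program, by writing $Z=XY^\top$ and penalizing $\|X-Y\|_F^2$. Known guarantees for this factorization, and for the Burer–Monteiro factorization, grow polynomially in $1/\epsilon$ or depend on regularity constants of the instance. In this paper, we measure $X-Y$ in the norm of the current dual slack matrix, freeze a few columns of one factor at random, and add a ridge term to a few others. We treat objectives that are a linear term plus any closed convex function of $m$ linear measurements, assuming strict primal feasibility and a known strictly feasible dual point. Randomly perturbed alternating minimization at width at most $6\sqrt m+3$ then reaches accuracy $\epsilon$ in an expected $\mathrm{poly}(n)\log(1/\epsilon)$ exact block minimizations. The data enter only through the logarithm. Consequently, every feasible trace-bounded linear SDP is solved to error $\epsilon$, in both objective and constraints, by that many least-squares steps. No genericity, smoothness or strict complementarity is needed. The bounds are for exact real arithmetic, and the degree of the polynomial is large.

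## 1 Introduction

We study the problem

$$f^*=\min_{Z\in\mathbb S^n_+} f(Z),\qquad f(Z)=\langle C,Z\rangle+h(\mathcal A(Z)). \tag{1}$$

Here $\mathcal A(Z)=(\langle A_i,Z\rangle)_{i=1}^m$, the matrices $C,A_i$ are symmetric, and $h$ is closed, proper and convex. The indicator of a point gives a linear SDP. A quadratic $h$ gives the SDPs of kernel learning and maximum variance unfolding.

If (1) has a solution, it has one of rank at most $\sqrt{2m}$ [Barvinok, 1995; Pataki, 1998]. Burer and Monteiro [2003] therefore substitute $Z=XX^\top$ with a thin $X$ and run a local method. Hu [2018] uses two factors and minimizes

$$f(XY^\top)+\frac\gamma2\|X-Y\|_F^2. \tag{2}$$

This function is convex in each factor. For quadratic $f$, each block is a least-squares problem. Under smoothness assumptions, a finite $\gamma$ forces $X=Y$ at stationary points.

Such methods are meant to replace interior-point methods, but their guarantees are weaker in three ways.

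1. A local minimizer of width $O(\sqrt m)$ need not be globally optimal.
2. The constraint gradients at a low-rank point can be dependent, or nearly so.
3. The number of steps can be of order $1/\epsilon$, which is exponential in the number of digits requested.

We show that a modified form of (2) overcomes all three. The main change is that the penalty is weighted by a matrix, which is updated from the multipliers of the block problems.

### 1.1 Related Work

**Quadratic factorization.** For smooth feasible sets and generic costs, second-order critical points are optimal once the width exceeds about $\sqrt{2m}$ [Boumal et al., 2020]. For worst-case costs this fails, even for Max-Cut at width $n/2$ [O'Carroll et al., 2022]. Bhojanapalli et al. [2018] and Cifuentes and Moitra [2022] obtain quantitative guarantees after a random perturbation of the data. These are the closest earlier results. To solve the unperturbed problem, the perturbation must shrink with $\epsilon$, so their bounds are polynomial in $1/\epsilon$. The same holds for the rank-adaptive method of Monteiro et al. [2026]. Ding et al. [2025] prove local linear convergence under regularity conditions that include strict complementarity.

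**Bilinear factorization.** Exactness of the penalty in (2) is developed further by Hu [2026] and Yang et al. [2026]. We use the observation, in the residual form given by Hu [2026], that the factors nearly agree unless the loss gradient has a large eigenvalue. Han et al. [2024] combine (2) with ADMM and prove convergence to KKT points under a constraint qualification and a Łojasiewicz inequality. Chen and Goulart [2023] treat diagonal constraints. Li et al. [2019] show that alternating minimization avoids strict saddles asymptotically.

**Ideas taken from elsewhere.** Our progress measure is the dual potential of Karmarkar [1984] and Benson et al. [2000]. Weighting by the dual slack is related to the search direction of Helmberg et al. [1996]. Alternating a crude solver with changes of metric is the principle of rescaling algorithms [Peña and Soheili, 2017]. Low-rank iterates are combined with an interior-point scheme by Bellavia et al. [2021], and with a weighted augmented Lagrangian by Tang and Toh [2026].

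Burer and Monteiro [2005] add a determinant term to promote rank deficiency, and our ridge term has the same purpose. Our perturbation scheme follows Jin et al. [2017]. The width $\sqrt m$ in Proposition 1 also arises when a linear family of matrices is learned from matrix–vector products [Amsel et al., 2025].

### 1.2 Notation

We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\|X\|_S^2=\operatorname{tr}(X^\top SX)$. Without loss of generality the $A_i$ are linearly independent and $m\ge1$. Their span is $\mathcal M$, and $\Pi$ is the orthogonal projector onto $\mathcal M$. Formula (1) also defines $f$ on nonsymmetric matrices, with $f(Z)=f(Z^\top)$. Throughout,

$$r=\lfloor2\sqrt m\rfloor+1,\qquad \kappa=24n,\qquad \gamma=(16n)^{13},\qquad \rho=\gamma^{-11},$$

except that $\gamma$ is a free parameter when we discuss (2). Note that $r^2>4m$ and $3\le r\le3n$.

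## 2 Problem Formulation

### 2.1 Motivation

A scalar penalty must be large enough for the largest eigenvalue of the dual slack, and it is then too large for the small ones.

For example, minimize $\langle C,Z\rangle$ subject to $Z_{11}=1$, with $C=\operatorname{diag}(0,2\epsilon,1)$ and $\epsilon\le1/8$. If $\gamma<1/2$, then (2) is unbounded below. If $\gamma\ge1/2$, a block minimization multiplies the second row of the factor by $1-2\epsilon/\gamma\ge1-4\epsilon$. From a start whose second row has unit norm, accuracy $\epsilon$ takes $\Omega(1/\epsilon)$ steps at every width.

This suggests a penalty proportional to the slack itself. The optimal slack is unknown, so we use the current one.

### 2.2 Problem Formulation

Call $(S,d)$ a *minorant* if $S\succ0$ and $f(Z)\ge\langle S,Z\rangle+d$ for all $Z$. A minorant is a strictly feasible dual point, and it certifies $f^*\ge d$. Since $f$ is affine along $\ker\mathcal A$, we have $S-C\in\mathcal M$. Thus $m$ numbers describe $S$.

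**Assumption 1.** A minorant $(S_0,d_0)$ is given, and $f(Z^\circ)<\infty$ for some $Z^\circ\succ0$.

The algorithm does not need $Z^\circ$. Under Assumption 1, the sublevel sets of $f$ in $\mathbb S^n_+$ are compact, so (1) has a solution.

Given a minorant $(S,d)$, we use the factors $[X,\Xi]$ and $[Y,\Omega]$. Here $X=[X_1,X_2]$, $Y=[Y_1,Y_2]$, and each of the six blocks is $n\times r$. The surrogate is

$$f(XY^\top+\Xi\Omega^\top)+\frac\gamma2\big\|[X,\Xi]-[Y,\Omega]\big\|_S^2+\frac14\big(\|X_2\|_S^2+\|Y_2\|_S^2\big). \tag{3}$$

The block $\Omega$ is random and stays fixed as long as $S$ and the bounds on $f^*$ do. We minimize alternately over $(X,\Xi)$ and over $(Y,\Xi)$. Both problems are strongly convex, and both are least-squares problems when $h$ is quadratic or the indicator of a point.

The ridge term, the block $\Omega$ and the matrix $S$ address the three weaknesses of Section 1, in that order.

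### 2.3 Contributions

1. We show that a Gaussian factor of width about $2\sqrt m$ makes any $m$ independent symmetric constraints polynomially well conditioned, with constant probability (Proposition 1).
2. We show that perturbed alternating minimization finds, in an expected polynomial number of steps, a pair that improves either the primal bound or the penalty matrix (Theorems 1 and 2). The required tolerance depends only on $n$.
3. Under Assumption 1, we obtain a worst-case bound that is polynomial in $n$ and logarithmic in $1/\epsilon$, at width $O(\sqrt m)$ (Theorem 3). It extends to all feasible trace-bounded linear SDPs (Corollary 1). To our knowledge, no such bound was known for local search on a quadratic or bilinear factorization of this width.

## 3 Proposed Algorithm

### 3.1 Biconvex Penalty

The algorithm keeps a minorant $(S,d)$ and an upper bound $u\ge f^*$. Let $g=u-d>0$, and let $S=LL^\top$ be a Cholesky factorization. Replace $f$ by

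$$Z\mapsto\big(f(gL^{-\top}ZL^{-1})-d\big)/g, \tag{4}$$

and replace $A_i$ by $L^{-1}A_iL^{-\top}$. A factor $W$ of the new problem corresponds to the factor $\sqrt g\,L^{-\top}W$ of the old one. This substitution reduces (3) to the case $S=I$, $d=0$, $u=1$, which we call *normal form*. In normal form,

$$f(Z)=\operatorname{tr}Z+q(Z),\qquad f(Z^*)\le1\ \text{ for some }Z^*\succeq0, \tag{5}$$

where $q\ge0$ is a closed convex function of $\mathcal A(Z)$. Everything up to and including Theorem 2 is stated in normal form.

If $E\mapsto\mathcal A(E\Omega^\top)$ maps $\mathbb R^{n\times r}$ onto $\mathbb R^m$, define the linear map

$$\mathcal R(M)=\arg\min\{\|E\|:\ \mathcal A(E\Omega^\top)=\mathcal A(M)\}.$$

**Definition 1.** A matrix $\Omega\in\mathbb R^{n\times r}$ is an *anchor* if $\|\Omega\|^2=1/(64\kappa)$, the map $\mathcal R$ is defined, and $\sum_{i,j}\|\mathcal R(e_ie_j^\top)\|^2\le\gamma$.

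This can be tested with $n^2$ least-squares solves. Anchors are easy to find, whatever the constraints are.

**Proposition 1.** Let $\mathcal M$ be any $m$-dimensional space of symmetric $n\times n$ matrices. Let $\Omega'\in\mathbb R^{n\times r}$ be standard Gaussian, and put $\tau=(76n(r+2))^{-4}$.

(i) With probability at least $1/4$, $\ \|A\Omega'\|^2\ge\tau\|A\|^2$ for all $A\in\mathcal M$.

(ii) With probability at least $1/8$, $\ \Omega'/(8\sqrt\kappa\,\|\Omega'\|)$ is an anchor.

**Remark 1.** Symmetry is essential. For an $m$-dimensional space of matrices of the form $e_1x^\top$, the map $A\mapsto A\Omega'$ is not injective unless $\Omega'$ has at least $m$ columns.

Fix an anchor. Eliminating $\Xi$ from (3) gives

$$\varphi(Z)=\min_\Xi\Big\{f(Z+\Xi\Omega^\top)+\frac\gamma2\|\Xi-\Omega\|^2\Big\},$$

$$F(X,Y)=\varphi(XY^\top)+\frac\gamma2\|X-Y\|^2+\frac14\big(\|X_2\|^2+\|Y_2\|^2\big).$$

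**Proposition 2.** The function $\varphi$ is finite and convex, and its gradient is $\gamma^2$-Lipschitz. If $\Xi$ attains $\varphi(Z)$ and $G=\nabla\varphi(Z)$, then

$$G\in\partial f(Z+\Xi\Omega^\top)\subset I+\mathcal M,\qquad \Xi=(I-G/\gamma)\Omega. \tag{6}$$

The function $F$ is symmetric in $(X,Y)$ and $\gamma$-strongly convex in each factor, and $F(0,0)\le\gamma^2$. With $G=\nabla\varphi(XY^\top)$,

$$\|X\|^2+\|Y\|^2\le2F(X,Y),\qquad \|G-I\|^2\le2\gamma^2F(X,Y). \tag{7}$$

Write $\mathrm{Step}(Y)=\arg\min_XF(X,Y)$. This is one block minimization of (3). It also yields $\Xi$, the product $\bar Z=XY^\top+\Xi\Omega^\top$, and the multiplier $G$.

### 3.2 The Theoretical Bound

**Definition 2.** A pair $(X,Y)$ with $X=\mathrm{Step}(Y)$ is *certified* if $\|\nabla_YF(X,Y)\|\le\rho^2$ and its multiplier satisfies $G\succeq-I$.

At a certified pair, either the factors can be merged into a good positive semidefinite point, or the multiplier gives a better minorant.

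**Theorem 1.** Let $\Omega$ be an anchor and let $(X,Y)$ be certified. Put

$$U=(X+Y)/2,\qquad t=\operatorname{tr}(G+I),\qquad v=\|U\|^2+q(\bar Z).$$

(i) Suppose $t\le\kappa$ and $v\le1/4$. Then $\|X-Y\|\le\rho^2$, and the iteration

$$E_0=0,\qquad E_{k+1}=\tfrac12\mathcal R\big(\bar Z-UU^\top-\Omega\Omega^\top-E_kE_k^\top\big) \tag{8}$$

has a limit $E$ with $\|E_k-E\|\le2^{-k}$. The factor $W=[U,\Omega+E]$ satisfies $f(WW^\top)\le1/2$.

(ii) Otherwise, put $\alpha=1/\max\{t,\kappa\}$ and

$$S^+=(1-\alpha)I+\alpha G,\qquad d^+=\alpha\big(f(\bar Z)-\langle G,\bar Z\rangle\big). \tag{9}$$

Then $(S^+,d^+)$ is a minorant, $S^+\succeq(1-2/\kappa)I$, and $-1/(32\kappa)\le d^+\le1$. Moreover, with $\log0=-\infty$,

$$8\kappa\log(1-d^+)-\log\det S^+\le-1/4. \tag{10}$$

### 3.3 Our Algorithm

Algorithm 1 searches for a certified pair. It alternates between the factors, and perturbs one of them when it stalls.

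**Algorithm 1** Perturbed alternating minimization.

1. Set $(X,Y)=(\mathrm{Step}(0),0)$.
2. If $(X,Y)$ is certified, return it.
3. If $\|\nabla_YF(X,Y)\|>\rho^2$, set $(X,Y)\leftarrow(\mathrm{Step}(X),X)$ and go to 2.
4. Draw $\xi$ uniformly from the sphere $\|\xi\|=\rho$ in $\mathbb R^{n\times2r}$. With $N=\gamma^2$, compute $Y^0=Y+\xi$ and $Y^{k+1}=\mathrm{Step}(Y^k)$ for $0\le k<N$.
5. If $F(Y^N,Y^{N-1})\le F(X,Y)-\rho^2$, set $(X,Y)\leftarrow(Y^N,Y^{N-1})$. Go to 2.

**Theorem 2.** For every problem in normal form and every anchor, Algorithm 1 returns a certified pair after at most $11\gamma^{50}$ block minimizations in expectation.

**Algorithm 2** Bilinear factorization with a matrix penalty.

1. Set $(S,d,u)=(S_0,d_0,u_0)$, where $u_0>f^*+\epsilon$.
2. While $g=u-d>\epsilon$, perform the following *round*.
   - Pass to normal form, and draw Gaussian matrices until one gives an anchor.
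   - Run Algorithm 1.
   - In case (i) of Theorem 1, record this round and set $u\leftarrow d+g/2$.
   - In case (ii), set $S\leftarrow LS^+L^\top$ and $d\leftarrow d+gd^+$.
3. Using the data of the last recorded round, run (8) until $4^{-k}g\operatorname{tr}(S^{-1}S_0)\le\epsilon$. Return $\widehat W=\sqrt g\,L^{-\top}[U,\Omega+E_k]$.

The main result is stated in the original coordinates.

**Theorem 3.** Let Assumption 1 hold, let $\epsilon>0$, and let $u_0>f^*+\epsilon$. Put $g_0=u_0-d_0$ and

$$\Lambda=1+\log\frac{g_0}{\epsilon}+\log\frac{f(Z^\circ)-d_0+g_0}{n\det(S_0Z^\circ)^{1/n}}.$$

Algorithm 2 performs at most $768n\Lambda$ rounds. Its expected number of block minimizations and least-squares solves is at most $\mathrm{poly}(n)\,\Lambda$, for a universal polynomial. Its output has $3r\le6\sqrt m+3$ columns, and there is a factor $W$ of the same size with

$$f(WW^\top)\le f^*+\epsilon,\qquad \|\widehat W-W\|_{S_0}^2\le\epsilon.$$

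**Remark 2.** Since $f(WW^\top)$ is finite, $W$ exactly satisfies any constraints encoded in $h$. Each further step of (8) halves the bound on $\|\widehat W-W\|_{S_0}$. Randomness affects the running time but never the correctness of the output.

**Remark 3.** The width is optimal up to a constant factor. The $m=k(k+1)/2$ constraints $Z=I_k$ force rank $k$.

## 4 Applications

### 4.1 Linear SDP

If $h$ is the indicator of $\{b\}$, Assumption 1 is strict primal and dual feasibility. Because the data enter Theorem 3 only logarithmically, a very large quadratic penalty removes this assumption.

**Corollary 1.** Let $\|C\|_2\le1$ and $\|A_i\|_2\le1$, and suppose that

$$p=\min\{\langle C,Z\rangle:\ \mathcal A(Z)=b,\ Z\succeq0,\ \operatorname{tr}Z\le1\}$$

is feasible. For $0<\epsilon\le1/2$, Algorithm 2 applied to a quadratic penalty form of this problem finds $\widehat Z=\widehat W\widehat W^\top$ of rank at most $6\sqrt{m+1}+3$ with

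$$\langle C,\widehat Z\rangle\le p+\epsilon,\qquad \|\mathcal A(\widehat Z)-b\|_\infty\le\epsilon,\qquad \operatorname{tr}\widehat Z\le1+\epsilon.$$

It uses an expected $\mathrm{poly}(n)\log(1/\epsilon)$ least-squares solves.

Other trace bounds and data norms reduce to this case by rescaling, and they enter only the logarithm.

### 4.2 Nonparametric kernel learning

The first application in [Hu, 2018] is

$$f(Z)=\frac12\sum_{(i,j)\in\mathcal T}(Z_{ij}-T_{ij})^2+\lambda\operatorname{tr}(Z\Delta).$$

Here $\Delta$ is a graph Laplacian, $\lambda\ge0$, $T_{ij}\in\{0,1\}$, and $\mathcal T$ contains the diagonal, where $T_{ii}=1$.

Since $\frac12(z-1)^2\ge z-\frac32$, the pair $(I+\lambda\Delta,-3n/2)$ is a minorant. Take $Z^\circ=I$ and $u_0=f(I)+1$. For $\epsilon\le1/2$, Theorem 3 applies with $m\le|\mathcal T|$ and $\Lambda=O(\log((n+\lambda\operatorname{tr}\Delta)/\epsilon))$. With $O(n)$ labeled pairs, the width is $O(\sqrt n)$.

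### 4.3 Complexity Analysis

When $h$ is quadratic or the indicator of a point, every step takes $\mathrm{poly}(n)$ real operations, counting square roots and Gaussian samples. For other $h$, the theorems count calls to an exact block solver that also evaluates $f$.

The iterates are described by $O(n\sqrt m+m)$ numbers. However, each round factors the slack matrix, and Algorithm 1 tests $G\succeq-I$. The exponents are very large and have not been optimized. We therefore claim no gain over interior-point methods in running time or working memory, and we report no experiments.

## 5 Conclusion

We weighted the penalty of the bilinear surrogate by the dual slack, and added a frozen random block and a ridge term. Under Assumption 1, perturbed alternating minimization at width $O(\sqrt m)$ then solves (1) in an expected number of steps that is polynomial in the dimension and linear in the number of digits. Two questions remain. One is whether the inner bound can be lowered to a practical degree. The other is whether the factorization of the slack can be avoided.

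## A Proofs

### A.1 Proof of Proposition 1

**(i)** For symmetric $A$, the vectors $A\omega$ and $A\omega'$ both determine the number $\omega'^\top A\omega$. We measure this overlap by second differences of a log-determinant.

Let $\omega_1,\dots,\omega_{r+2}$ be independent standard Gaussian vectors, the first $r$ being the columns of $\Omega'$. Define $B_j:\mathcal M\to\mathbb R^n$ by $B_jA=A\omega_j$. Then $B_j^*x=\Pi(x\omega_j^\top)$ and $\mathbb E B_j^*B_j=\mathrm{Id}$. Put

$$H_j=\tau\,\mathrm{Id}+\sum_{i\le j}B_i^*B_i,\qquad \lambda_j=\lambda_{\min}(H_j),\qquad \beta_j=\mathbb E\log\det(H_j/\tau),$$

and let $\ell=\log(1+(r+1)/\tau)$. The sequence $\beta_j$ is nondecreasing with $\beta_0=0$. Jensen's inequality gives $\beta_{r+1}\le m\ell$.

*Second differences.* Fix $0\le j\le r$. Write $\omega,\omega',B,B'$ for $\omega_{j+1},\omega_{j+2},B_{j+1},B_{j+2}$, and set

$$K=\begin{pmatrix}I+BH_j^{-1}B^*&BH_j^{-1}B'^*\\ B'H_j^{-1}B^*&I+B'H_j^{-1}B'^*\end{pmatrix}\succ0,\qquad \Gamma=K_{11}^{-1/2}K_{12}K_{22}^{-1/2}.$$

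By Sylvester's determinant identity, $\mathbb E\log\det K=\beta_{j+2}-\beta_j$. Likewise, each diagonal block has expected log-determinant $\beta_{j+1}-\beta_j$. Since $\det K=\det K_{11}\det K_{22}\det(I-\Gamma\Gamma^\top)$,

$$s_j:=2\beta_{j+1}-\beta_j-\beta_{j+2}\ge-\mathbb E\log(1-\|\Gamma\|_2^2).$$

Because $\mathcal M$ consists of symmetric matrices, $B^*\omega'=B'^*\omega=:Q$. Let $\mu=\langle Q,H_j^{-1}Q\rangle$. Testing $\Gamma$ on $K_{11}^{1/2}\omega'$ and $K_{22}^{1/2}\omega$ gives

$$\|\Gamma\|_2^2\ge\frac{\mu^2}{(\mu+\|\omega\|^2)(\mu+\|\omega'\|^2)}\ge1-\frac{\|\omega\|^2+\|\omega'\|^2}{\mu}.$$

Condition on $H_j$, and let $A$ be a unit eigenvector for $\lambda_j$. Then $\mu\ge(\omega'^\top A\omega)^2/\lambda_j$. A standard normal $z$ has $\mathbb E\log z^2>-1.271$. By concavity of the logarithm,

$$\mathbb E\log(\omega'^\top A\omega)^2=\mathbb E\log z^2+\mathbb E\log\|A\omega\|^2\ge2\,\mathbb E\log z^2>-\log13.$$

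Also $\mathbb E\log(\|\omega\|^2+\|\omega'\|^2)\le\log 2n$ and $\lambda_j\le\lambda_r$. Hence

$$s_j\ge c:=-\mathbb E\log(26n\lambda_r).$$

*Summation.* Summing by parts,

$$\frac{(r+1)(r+2)}2\,c\le\sum_{j=0}^r(j+1)s_j=\beta_{r+1}-(r+1)(\beta_{r+2}-\beta_{r+1})\le m\ell.$$

As $r^2>4m$, we get $c\le\ell/2$. Put $\zeta=\lambda_r/\tau$. Since $e^\ell\le(r+2)/\tau$,

$$\mathbb E\log\zeta\ge\ell/2-\log(26n(r+2)).$$

Let $\pi=\Pr(\zeta\ge2)$. We have $\mathbb E\zeta\le e^\ell$, so Jensen's inequality on the event $\{\zeta\ge2\}$ gives

$$\mathbb E\log\zeta\le\log2+\pi\log(e^\ell/\pi)\le\log2+1/e+\pi\ell.$$

Therefore $\pi\ell\ge\ell/2-\log(76n(r+2))\ge\ell/4$, where we used $\ell\ge\log(1/\tau)$. The event $\{\zeta\ge2\}$ is the event in (i).

**(ii)** For any $\Omega$, define $\mathcal B:\mathcal M\to\mathbb R^{n\times r}$ by $\mathcal BA=A\Omega$. The constraint defining $\mathcal R(M)$ reads $\mathcal B^*E=\Pi M$. So $\mathcal R$ is defined exactly when $\mathcal B$ is injective, and then $\mathcal R=\mathcal B(\mathcal B^*\mathcal B)^{-1}\Pi$. The sum in Definition 1 equals $\operatorname{tr}\big((\mathcal B^*\mathcal B)^{-1}\big)$. In particular, every anchor satisfies

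$$\|\mathcal R(M)\|^2\le\gamma\|M\|^2,\qquad \|A\|^2\le\gamma\|A\Omega\|^2\quad(A\in\mathcal M). \tag{11}$$

By Markov's inequality, the event in (i) and the bound $\|\Omega'\|^2\le8nr$ hold together with probability at least $1/8$. For the rescaled matrix we then have

$$\operatorname{tr}\big((\mathcal B^*\mathcal B)^{-1}\big)\le512\kappa mnr/\tau\le36864\cdot380^4\,n^{13}\le\gamma,$$

using $m\le n^2$ and $r\le3n$. ∎

### A.2 Proof of Proposition 2

The map $\Xi\mapsto\mathcal A(Z+\Xi\Omega^\top)$ is onto $\mathbb R^m$. Hence the strongly convex problem defining $\varphi(Z)$ has a unique solution $\Xi$, and the subdifferential chain rule applies to it. This gives

$$G\in\partial f(Z+\Xi\Omega^\top)\subset I+\mathcal M,\qquad G\Omega+\gamma(\Xi-\Omega)=0.$$

Adding the subgradient inequalities for $f$ and for the quadratic term shows that $G\in\partial\varphi(Z)$.

Let $G'$ correspond to $Z'$ in the same way. Monotonicity of $\partial f$ and (11) give

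$$\langle G-G',Z-Z'\rangle\ge\|(G-G')\Omega\|^2/\gamma\ge\|G-G'\|^2/\gamma^2.$$

So the convex function $\varphi$ has a $\gamma^2$-Lipschitz selection of subgradients. It is therefore differentiable, and (6) holds. Symmetry and blockwise strong convexity of $F$ follow from $\varphi(Z)=\varphi(Z^\top)$ and convexity.

The identity $\langle P,Q\rangle+\frac12\|P-Q\|^2=\frac12(\|P\|^2+\|Q\|^2)$ and (5) show that $\psi(Z):=\varphi(Z)-\operatorname{tr}Z\ge0$. The same identity gives

$$F(X,Y)\ge\psi(XY^\top)+\tfrac12(\|X\|^2+\|Y\|^2).$$

A nonnegative function with $\gamma^2$-Lipschitz gradient satisfies $\|\nabla\psi\|^2\le2\gamma^2\psi$. This proves (7).

Finally, (5) gives $\|Z^*\|\le1$ and $q(Z^*)\le1$. The choice $\Xi=\mathcal R(Z^*)$ has $\|\Xi\|\le\sqrt\gamma$, so

$$F(0,0)=\varphi(0)\le\sqrt\gamma+1+\tfrac\gamma2(\sqrt\gamma+1)^2\le\gamma^2.\qquad∎$$

### A.3 Proof of Theorem 1

With $J=\operatorname{diag}(0_r,I_r)$,

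$$\nabla_XF=GY+\gamma(X-Y)+\tfrac12XJ,\qquad \nabla_YF=GX+\gamma(Y-X)+\tfrac12YJ. \tag{12}$$

Put $V=(X-Y)/2$, so that the symmetric part of $XY^\top$ is $UU^\top-VV^\top$. At a certified pair, $\nabla_XF=0$ and $\|\nabla_YF\|\le\rho^2$. Taking the sum and the difference in (12), we see that both $GU+\frac12UJ$ and $2\gamma V+\frac12VJ-GV$ have norm at most $\rho^2$. Hence

$$\langle U,GU\rangle\le\rho^2\|U\|,\qquad \langle V,GV\rangle\ge2\gamma\|V\|^2-\rho^2\|V\|. \tag{13}$$

The eigenvalues of $G$ lie in $[-1,t-1]$.

**(i)** Here $\|G\|_2\le\kappa\le\gamma$, so (13) gives $\|V\|\le\rho^2/\gamma$. By (6), the matrix $\bar Z-UU^\top-\Omega\Omega^\top$ has the same image under $\mathcal A$ as

$$M=-VV^\top-G\Omega\Omega^\top/\gamma,\qquad\text{and}\qquad \|M\|\le\rho^4+\frac1{64\gamma}\le\frac1{2\gamma}.$$

Thus (8) iterates the map $E\mapsto\frac12\mathcal R(M-EE^\top)$. By (11), this map sends the ball $\|E\|\le1/(2\sqrt\gamma)$ into itself and is $\frac12$-Lipschitz there. So $\|E_k-E\|\le2^{-k}$, where $E$ is its fixed point.

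The fixed point satisfies $\mathcal A(2E\Omega^\top+EE^\top)=\mathcal A(M)$, which says that $\mathcal A(WW^\top)=\mathcal A(\bar Z)$. Therefore

$$f(WW^\top)=v+\|\Omega+E\|^2\le1/2.$$

**(ii)** Let $c=f(\bar Z)-\langle G,\bar Z\rangle$. Both $\operatorname{tr}Z$ and $\langle G,Z\rangle+c$ lie below $f$, and hence so does their convex combination $\langle S^+,Z\rangle+d^+$. Also

$$S^+=(1-2\alpha)I+\alpha(G+I)\succeq(1-2/\kappa)I.$$

So $(S^+,d^+)$ is a minorant, and $d^+\le f(Z^*)\le1$. The same expression gives

$$\log\det S^+\ge n\log(1-2/\kappa)+\log(1+\alpha t)\ge-\tfrac18+\log(1+\alpha t). \tag{14}$$

By (5) and (6),

$$c=q(\bar Z)+\langle U,(I-G)U\rangle+\langle V,(G-I)V\rangle+\langle\Omega,(I-G)(I-G/\gamma)\Omega\rangle.$$

By (13), the second term is at least $\frac12\|U\|^2-\frac12\rho^4$, and the third is at least $-\frac14\rho^4$. For $\lambda\in[-1,t-1]$ we have $(1-\lambda)(1-\lambda/\gamma)\ge-t$, so the fourth is at least $-t/(64\kappa)$. Since $\alpha t\le1$ and $\alpha\le1/\kappa$,

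$$d^+=\alpha c\ge\frac{\alpha v}2-\frac1{32\kappa}.$$

Together with (14) and $\log(1-d^+)\le-d^+$, this bounds the left side of (10) by

$$\tfrac38-4\kappa\alpha v-\log(1+\alpha t).$$

If $t>\kappa$, then $\log(1+\alpha t)=\log2$. Otherwise $\alpha=1/\kappa$ and $v>1/4$, so $4\kappa\alpha v>1$. In both cases the bound is below $-1/4$. ∎

### A.4 Proof of Theorem 2

Put $\theta=(1+\frac1{2\gamma})^{-1}$ and $D=\operatorname{diag}(I_r,\theta I_r)$. For symmetric $G$, define the self-adjoint map $\mathcal T_GP=(I-G/\gamma)PD$. Then (12) reads

$$\nabla_XF=\gamma(X-\mathcal T_GY)D^{-1},\qquad \nabla_YF=\gamma(Y-\mathcal T_GX)D^{-1}. \tag{15}$$

Every pair kept by Algorithm 1 has $X=\mathrm{Step}(Y)$ and $F\le\gamma^2$. By (7), any pair with $F\le2\gamma^2$ satisfies

$$\|X\|,\|Y\|\le2\gamma,\qquad \|I-G/\gamma\|_2\le3\gamma. \tag{16}$$

For such an $X$, the gradient of $F(X,\cdot)$ is $5\gamma^4$-Lipschitz. Each execution of line 3 therefore lowers $F$ by at least $\rho^4/(10\gamma^4)$. As $F\ge0$, line 3 is executed at most $10\gamma^{50}$ times. Likewise, line 5 accepts at most $\gamma^{24}$ trials, and each trial costs $\gamma^2$ steps. It remains to show that each trial is accepted with probability at least $1/2$.

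At line 4, the pair is not certified, so (15) gives

$$X=\mathcal T_GY,\qquad \|Y-\mathcal T_GX\|\le\rho^2,\qquad \lambda_{\min}(G)<-1. \tag{17}$$

We first find an unstable direction that changes of the multiplier can hardly affect. This avoids any use of second derivatives of $\varphi$.

**Lemma 1.** Under (16) and (17), there are a unit $P\in\mathbb R^{n\times2r}$ and a real $\lambda$ with $|\lambda|\ge1+\frac1{3\gamma}$ such that

$$\|\mathcal T_GP-\lambda P\|\le2\rho,\qquad \|\Pi(PDX^\top)\|\le3\gamma\rho,\qquad \|\Pi(PDY^\top)\|\le3\gamma\rho.$$

*Proof.* Let $T=I-G/\gamma$. By (17), $X_2=\theta TY_2$ and $\|Y_2-\theta TX_2\|\le\rho^2$.

Suppose first that $\|Y_2w\|<\rho$ for some unit vector $w$. Then $\|X_2w\|\le3\gamma\rho$. Let $z$ be a unit eigenvector for $\lambda_{\min}(G)$, and take $P=[0,zw^\top]$. This is an eigenvector of $\mathcal T_G$ with eigenvalue at least $\theta(1+1/\gamma)\ge1+\frac1{3\gamma}$. The two projection bounds follow from those on $X_2w$ and $Y_2w$.

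Otherwise, $\|Y_2M\|\ge\rho\|M\|$ for all $M\in\mathbb R^{r\times r}$. Since $r^2>4m$, some unit $M$ satisfies the $4m$ linear equations

$$\mathcal A(W_2MW_1^\top)=0\qquad\text{for }W_1\in\{X_1,Y_1\},\ W_2\in\{X_2,Y_2\}.$$

Choose a sign $s$ such that $Q=(Y_2+sX_2)M$ has $\|Q\|\ge\|Y_2M\|\ge\rho$. Then

$$\|TQ-(s/\theta)Q\|=\|(TX_2-Y_2/\theta)M\|\le2\rho^2.$$

Take $P=[Q,0]/\|Q\|$ and $\lambda=s/\theta$. Both projections vanish by the choice of $M$. ∎

Fix this $P$, which does not depend on $\xi$. A coordinate of a uniform unit vector in dimension $2nr$ has density at most $\sqrt{2nr}/2$. So $|\langle P,\xi\rangle|\ge\rho/\gamma$ with probability at least $1/2$. Suppose that this holds and that the trial is rejected. We derive a contradiction.

*Localization.* Put $Y^{-1}=X$. Let $\bar Y^k$ equal $Y$ for even $k$ and $X$ for odd $k$, and let $\Delta_k=Y^k-\bar Y^k$. By smoothness,

$$F(Y^0,Y^{-1})\le F(X,Y)+3\gamma^4\rho^2\le2\gamma^2,$$

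so (16) holds throughout the trial. By strong convexity, the step producing $Y^{k+1}$ lowers $F$ by at least $\frac\gamma2\|Y^{k+1}-Y^{k-1}\|^2$. Rejection therefore implies

$$\sum_{k=0}^{N-1}\|Y^{k+1}-Y^{k-1}\|^2\le8\gamma^3\rho^2.$$

By Cauchy–Schwarz,

$$\|\Delta_k\|\le\rho+\sqrt{8N\gamma^3}\,\rho\le\gamma^3\rho\qquad(0\le k\le N). \tag{18}$$

Let $G_k=\nabla\varphi\big(Y^{k+1}(Y^k)^\top\big)$ for $0\le k<N$. Proposition 2, (16) and (18) give $G_k-G\in\mathcal M$ and $\|G_k-G\|\le4\gamma^6\rho$.

*Growth.* Since $Y^{k+1}=\mathcal T_{G_k}Y^k$,

$$\Delta_{k+1}=\mathcal T_G\Delta_k+(\mathcal T_G\bar Y^k-\bar Y^{k+1})-\tfrac1\gamma(G_k-G)(\bar Y^k+\Delta_k)D.$$

Put $a_k=\langle P,\Delta_k\rangle$. By Lemma 1, (17) and (18),

$$|a_{k+1}-\lambda a_k|\le2\gamma^3\rho^2+\rho^2+4\gamma^5\rho\,(3\gamma\rho+\gamma^3\rho)\le5\gamma^8\rho^2.$$

We have $\sum_{k\ge1}|\lambda|^{-k}\le3\gamma$ and $|\lambda|^N\ge e^{\gamma/4}$. With $\rho=\gamma^{-11}$, this gives

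$$|a_N|\ge|\lambda|^N\big(|a_0|-15\gamma^9\rho^2\big)\ge e^{\gamma/4}\frac{\rho}{2\gamma}>\gamma^3\rho.$$

This contradicts (18). ∎

### A.5 Proof of Theorem 3

By Theorem 1, $(S,d)$ remains a minorant and $u\ge f^*$ throughout. Consider the potential

$$\Phi=8\kappa\log g-\log\det(SZ^\circ).$$

A round of type (i) lowers $\Phi$ by $8\kappa\log2$. A round of type (ii) multiplies $g$ by $1-d^+$ and $\det S$ by $\det S^+$. By (10), it lowers $\Phi$ by at least $1/4$.

*Number of rounds.* Put $a=f(Z^\circ)-d_0$. Since $d=u-g\ge d_0-g$,

$$\langle S,Z^\circ\rangle\le f(Z^\circ)-d\le a+g.$$

The arithmetic–geometric mean inequality gives

$$\Phi\ge8\kappa\log g-n\log\frac{a+g}n,$$

and the right side increases with $g$. So, as long as $g>\epsilon$, the total decrease of $\Phi$ is at most

$$8\kappa\log\frac{g_0}\epsilon+n\log\frac{a+\epsilon}{n\det(S_0Z^\circ)^{1/n}}\le8\kappa(\Lambda-1).$$

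Here we used $\epsilon<g_0$ and the nonnegativity of both logarithms in $\Lambda$. Hence there are at most $32\kappa\Lambda=768n\Lambda$ rounds. By Proposition 1 and Theorem 2, each round has expected cost $\mathrm{poly}(n)$, conditionally on the earlier rounds.

*The output.* At termination, $u\le d+\epsilon\le f^*+\epsilon<u_0$, so some round was recorded. Take the last one. By Theorem 1(i), the factor $W=\sqrt g\,L^{-\top}[U,\Omega+E]$ satisfies

$$f(WW^\top)\le u\le f^*+\epsilon,\qquad \|\widehat W-W\|_{S_0}^2\le4^{-k}g\operatorname{tr}(S^{-1}S_0),$$

where $u$ is the final upper bound and $g,S,L$ belong to that round.

By Theorem 1, any round multiplies $g\operatorname{tr}(S^{-1}S_0)$ by at most

$$\frac{1+1/(32\kappa)}{1-2/\kappa}\le e^{3/\kappa}.$$

This quantity therefore never exceeds $ng_0e^{96\Lambda}$. So line 3 of Algorithm 2 stops after $O(\Lambda+\log n)$ steps of (8). ∎

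### A.6 Proof of Corollary 1

Pad $C$ and the $A_i$ with a zero row and column. On matrices of order $n+1$, define

$$f(Z)=\langle C+2I,Z\rangle+\frac{100}{\epsilon^2}\Big(\|\mathcal A(Z)-b\|^2+(\operatorname{tr}Z-1)^2\Big).$$

This has the form (1), with $m+1$ measurements and a quadratic $h$. The extra diagonal entry can absorb any unused trace, so $f^*\le p+2\le3$.

Apply Theorem 3 with accuracy $\epsilon^2/100$ and

$$S_0=C+2I\succeq I,\qquad d_0=0,\qquad u_0=4,\qquad Z^\circ=I.$$

Feasibility gives $|b_i|\le1$, so $\Lambda=O(\log(n/\epsilon))$.

The resulting $W$ has $f(WW^\top)\le p+2+\epsilon^2/100\le4$. Hence $\|W\|\le2$, and each of the $m+1$ residuals is at most $\epsilon/5$ in absolute value. It follows that

$$\langle C,WW^\top\rangle\le p+\epsilon^2/100+2\epsilon/5.$$

Since $\|\widehat W-W\|\le\epsilon/10$, the nuclear norm of $\widehat W\widehat W^\top-WW^\top$ is at most $\epsilon/2$. Replacing $W$ by $\widehat W$ therefore changes the objective and each residual by at most $\epsilon/2$. Deleting the last row of $\widehat W$ gives the required factor. ∎
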